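\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\bone{\mathbf 1}
\def\ii{\mathrm i}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Price of Asynchrony for Push-Sum and Consensus Over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much uneven update rates and bounded delays can slow down averaging over a directed graph. The known worst-case bounds for asynchronous push-sum and for the agreement algorithm are exponential in the size or the diameter of the digraph. We show that the slowdown is controlled by a single number, the sensitivity peak $M=\sup_{|z|>1}\|(z-1)(zI-P)^{-1}\|$ of the synchronous weight matrix $P$. Under every schedule, the mixing time is within a factor of the synchronous one that depends only on $M$, the delay bound and the self-weights. No symmetry, randomness or smallness of the delays is assumed. In particular, bounded asynchrony costs only a constant factor on directed expanders and on digraphs whose stationary flow is carried by short cycles. We also find the exact growth of this factor: in the worst case it is doubly exponential in $M$. The proof rests on a new inequality that limits the oscillations of a Markov chain under arbitrary bounded time changes.
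\end{abstract}

\section{Introduction}
We study the speed of asynchronous averaging over a directed graph (digraph). The two basic schemes are the agreement algorithm \cite{tba,bt} and push-sum \cite{kempe}. They underlie many methods for distributed optimization, among them the AsySPA of Zhang and You \cite{asyspa}, whose convergence bounds inherit the rate of the averaging step.

\subsection{Synchronous versus asynchronous averaging}
An asynchronous node never waits, so it is natural to hope that the network does no worse than a synchronous one paced by its slowest node. Zhang and You voice this expectation in \cite[Section VI]{asyspa}, together with the opposite bound by the fastest node. Their proven time constant is far larger. It is of order $n^{nb}$, where $n$ is the number of nodes and $b$ measures the asynchrony.

We ask on which digraphs the averaging step meets this expectation up to a constant. The answer involves a quantity from robust control. The synchronous iteration $x\leftarrow x-(I-P)x$ is a bank of integrators in feedback with $I-P$, and its sensitivity function is $(z-1)(zI-P)^{-1}$. Let $M$ be the peak gain of this function. For a fixed delay bound and fixed self-weights, we prove that
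\[
\frac{\text{asynchronous mixing time}}{\text{synchronous mixing time}}\le \exp(\exp(O(M)))
\]
on every digraph and under every schedule. Some digraphs attain $\exp(\exp(\Omega(M)))$.

\subsection{Literature review}
Geometric convergence under bounded asynchrony is classical \cite{tba,bt}. Explicit rates are given in \cite{no} for agreement, and in \cite{asyspa,assran,tian,spiridonoff} for push-sum and its robust variants. These proofs bound the weight of a single path from below. The resulting time constants are therefore exponential in $n$ or, at best, in the diameter.

Polynomial bounds are available when the timing is restricted. Fixed delays are treated in \cite{tsianos}, and randomized gossip on undirected graphs in \cite{even}. Elboim, Peres and Peretz \cite{epp} handle undirected and Eulerian graphs with independent Poisson clocks and no delays.

The closest results for adversarial timing concern reversible chains. Coppersmith, Tetali and Winkler \cite{ctw} bound the meeting time of two walks on an undirected graph when an adversary decides which one moves. The characterization of mixing by hitting times \cite{ps} shows that holding rates which are fixed in time have little effect on a reversible chain. Both arguments need reversibility, which one-way links exclude. We know of no earlier size-independent comparison for nonreversible weights under arbitrary bounded asynchrony.

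Several of our tools are borrowed. Finiteness of $M$ is Ritt's resolvent condition, and its relation to differences of powers is due to \cite{nz,lyubich}. The passage from short cycles to a sector condition is standard, see e.g. \cite{mathieu}. The functional $V_c$ in Section \ref{sec5} is the upward truncated variation of \cite{loch}. The lower bound in Theorem \ref{th1} is a stopping-rule argument as in \cite{lw}, and Section \ref{sec7} uses exponential drift as in \cite{hajek}.

\subsection{Contribution and organization}
Firstly, we bound the price of asynchrony on an arbitrary digraph in terms of its sensitivity peak. The algorithms are not modified.

Secondly, we show that the doubly exponential dependence on the peak is the true one.

Thirdly, we prove an oscillation inequality for time-changed Markov chains. It takes the place of the energy and meeting-time arguments that are lost without symmetry.

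Section \ref{sec2} describes the model and Section \ref{sec3} states the results. Section \ref{sec4} reduces arbitrary delays to order-preserving ones. Section \ref{sec5} presents the oscillation inequality, from which Section \ref{sec6} derives the upper bound. Section \ref{sec7} constructs the matching example, and Section \ref{sec8} concludes.

\textbf{Notation}: $C$ and $c_0$ are positive absolute constants whose values may change from line to line. We write $a^\pm=\max\{\pm a,0\}$. The distance between two probability laws is the total variation distance, with values in $[0,1]$. $\Var(g)$ is the total variation of a function $g$ on the real line. For the stationary law $\pi$, we use $\langle v,v'\rangle=\sum_i\pi_i\bar v_iv'_i$ on $\mathbb C^n$, and $\|\cdot\|$ is the associated vector or operator norm.

\section{Problem Formulation}\label{sec2}
\subsection{The asynchronous iterations}
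Let $P$ be a fixed row-stochastic matrix on $n\ge2$ nodes. Its positive entries are the edges of the digraph. Time is divided into integer slots. An \emph{event} is a pair $e=(i,t)$ such that node $i$ is activated in slot $t$.

\begin{assum}\label{as1}
\begin{enumerate}[label=(\alph*)]
\item The digraph is strongly connected, and $P_{ii}\ge\eta>0$ for all $i$.
\item Each node is activated in every $B$ consecutive slots. If $e=(i,t)$ and $P_{ij}>0$, the message sent to $j$ at $e$ is used at an event $\nxt(e,j)=(j,t')$ with $1\le t'-t\le B$. The event $\nxt(e,i)$ is the next activation of $i$.
\end{enumerate}
\end{assum}

The events and the map $\nxt$ form the \emph{schedule}, which is otherwise arbitrary. In particular, messages may overtake each other. A schedule that starts at slot $0$ is extended by activating all nodes in all negative slots.

\begin{remark}
Consider the setting of \cite{asyspa}, with activation intervals in $[\underline\tau,\bar\tau]$ and delays at most $\tau$. Suppose that an update takes at least $\underline\tau$ and is broadcast on completion. Slots of length $\underline\tau$ then give Assumption \ref{as1}(b) with $B=\lceil(2\bar\tau+\tau)/\underline\tau\rceil$, which does not depend on $n$.
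\end{remark}

In \emph{push-sum}, node $i$ supplies the pair $(x_i,1)$ to its first event in $[0,B)$. At each event $e$ it adds the pairs in its buffer to obtain $(w(e),y(e))$, outputs $w(e)/y(e)$, and sends $P_{ij}(w(e),y(e))$ to $\nxt(e,j)$. With equal splitting, this is the AsySPA without its subgradient step.

In the \emph{agreement algorithm}, node $i$ sets $x(e)=\sum_jP_{ij}x(e_j)$. Here $e_j$ is an event of $j$ between $1$ and $B$ slots before $e$, and $e_i$ is the previous event of $i$. Reversing time turns this dependence into a schedule as above.

\subsection{The mixing time of a schedule}
The \emph{walk} of a schedule moves from $e=(i,t)$ to $\nxt(e,j)$ with probability $P_{ij}$. The nodes it visits form a Markov chain with matrix $P$. Let $W_e(t)$ be the first event with slot at least $t$ on the walk from $e$.

Let $d(t_0,t)$ be the largest distance between the laws of $W_e(t)$ and $W_{e'}(t)$ over events $e,e'$ with slots in $[t_0,t_0+B)$. The slot of $W_e(t)$ lies in $[t,t+B)$, so $d$ is a coefficient of ergodicity and
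\begin{equation}\label{submult}
d(t_0,t_2)\le d(t_0,t_1)\,d(t_1,t_2),\quad t_0\le t_1\le t_2.
\end{equation}
The \emph{mixing time} of the schedule is
\[
T=\min\{k:\ d(t,t+k)\le 1/2\text{ for all }t\}.
\]
For $B=1$ this is the usual mixing time of $P$, denoted by $T_{\rm syn}$. We compare both with the \emph{average mixing time} $N$, the least $k$ such that every row of $k^{-1}\sum_{r<k}P^r$ is within distance $1/10$ of $\pi$.

\subsection{The sensitivity peak}
Define
\begin{equation}\label{peak}
M=\sup_{|z|>1}\|(z-1)(zI-P)^{-1}\|\ge1.
\end{equation}
The adjoint of $P$ is the stochastic matrix $Q$ with $Q_{ji}=\pi_iP_{ij}/\pi_j$. It has the same peak.

\begin{lemma}\label{le1}
Let Assumption \ref{as1}(a) hold.
\begin{enumerate}[label=(\alph*)]
\item If the flow $(\pi_iP_{ij})$ is a nonnegative combination of directed cycles of length at most $L$, then $M\le1+L/(2\eta)$.
\item If $(P+Q)/2$ has spectral gap $\gamma$, then $M\le1+2/(\eta\gamma)$.
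\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $|\langle v,(I-P)v\rangle|\le\beta\re\langle v,(I-P)v\rangle$ for all $v$. In (a) we can take $\beta=L/2$. Indeed, the form is a nonnegative combination of the forms of cycles, and on a cycle of length $l\le L$ it is unitarily diagonal with entries $a=1-e^{2\pi\ii k/l}$, which satisfy $|a|\le(L/2)\re a$. In (b) we can take $\beta=2/\gamma$, since constants drop out of the form.

For a unit vector $v$, put $w=\langle v,Pv\rangle$. Then $|w-\eta|\le1-\eta$, and hence
\[
1-|w|\ge(1-|w|^2)/2\ge\eta\re(1-w)\ge\eta|1-w|/\beta.
\]
For $|z|>1$ this gives $|z-1|\le(1+\beta/\eta)|z-w|$. Finally, $|z-w|\le\|(zI-P)v\|$.
\end{proof}

\begin{example}\label{ex1}
The Manhattan street network is a torus of even side whose rows and columns are one-way in alternating directions. Its edges split into directed squares, so equal splitting gives $M\le7$ at every size. Lemma \ref{le1}(b) covers balanced digraphs of bounded degree whose underlying graphs are expanders, even if they have no short cycles. Reversible weights are the case $L=2$ of Lemma \ref{le1}(a).\qed
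\end{example}

\section{The Price of Asynchrony}\label{sec3}
\begin{theo}\label{th1}
Under Assumption \ref{as1}, every schedule satisfies
\begin{equation}\label{main}
\frac{N}{150}\le T\le\Gamma N,\qquad \Gamma=(2/\eta)^{(2B)^{CM}}.
\end{equation}
\end{theo}

The theorem also applies to the synchronous schedule. Thus $T/T_{\rm syn}$ lies between $1/(150\Gamma)$ and $150\Gamma$. Neither the size, the diameter, the degrees nor $\min_i\pi_i$ enters $\Gamma$. The next result shows that its growth in $M$ is correct.

\begin{theo}\label{th2}
Let $\eta=1/4$ and $B=21$. For every sufficiently large $M_0$, there are a matrix $P$ with $M\le M_0$ and a schedule that satisfy Assumption \ref{as1} and
\[
T\ge\exp(\exp(c_0M_0))\max\{N,T_{\rm syn}\}.
\]
\end{theo}

Theorems \ref{th1} and \ref{th2} are proved in Sections \ref{sec6} and \ref{sec7}. For the two algorithms, Theorem \ref{th1} reads as follows.

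\begin{coro}\label{co1}
Let Assumption \ref{as1} hold and put $T_*=\lfloor\Gamma N\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item In the agreement algorithm, the range of the values computed in the last $B$ slots is at least halved every $T_*$ slots.
\item Let $p$ be the least positive entry of $P$, $\Delta$ the diameter, and $\bar x$ the average of the inputs. In push-sum, each event $e$ with slot $t\ge0$ satisfies
\[
\Big|\frac{w(e)}{y(e)}-\bar x\Big|\le p^{-B(\Delta+1)}\,2^{-\lfloor t/T_*\rfloor}\sum_i|x_i-\bar x|.
\]
\end{enumerate}
\end{coro}
\begin{proof}
(a) Each value is the expectation of earlier values along the walk of the reversed schedule, to which Theorem \ref{th1} applies.

(b) Let $a_i$ be the probability that the walk from the first event of $i$ visits $e$. Then $y(e)=\sum_ia_i$ and
\[
w(e)-\bar xy(e)=\sum\nolimits_i(x_i-\bar x)(a_i-a_1),
\]
where $|a_i-a_1|\le d(0,t)$. By \eqref{submult}, it remains to show that $y(e)\ge p^k$ for $k=B(\Delta+1)$. If $t\ge k$, a walk can go from $W(t-k)$ to the node of $e$ along a shortest path and then wait for $e$. This takes at most $k$ steps. If $t<k$, the walk that starts at this node only has to wait.
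\end{proof}

Relative accuracy $\epsilon$ thus takes $O(N\log(1/\epsilon))$ slots for agreement and $O(N(\Delta\log(1/p)+\log(1/\epsilon)))$ slots for push-sum, whenever $M$, $B$ and $1/\eta$ are bounded. This covers all the networks of Example \ref{ex1} with self-weights bounded below.

\begin{remark}
Theorem \ref{th2} is a worst-case statement, and a particular digraph with a large peak may still tolerate asynchrony. Our results concern the averaging step. The optimization bound of \cite{asyspa} also contains the reciprocal of $\min_ey(e)$, for which we only give the estimate in the proof above.
\end{remark}

\section{Reformulation via Order-Preserving Delays}\label{sec4}
Fix an integer $H\ge B$ and two events $e^+,e^-$ with slots in $[0,B)$. Throughout this section, we suppose that
\begin{equation}\label{far}
\text{the laws of $W_{e^+}(H)$ and $W_{e^-}(H)$ are at distance $>0.9$}.
\end{equation}

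\subsection{A cancellation lemma}
For an event $e$ with slot less than $H$, let $\mu(e)$ be the probability that the walk from $e^+$ visits $e$, minus the same probability for $e^-$.

We view $\mu$ as a flow of signed packets. Packets $\pm1$ are supplied to $e^\pm$. An event $e=(i,t)$ with $t<H$ adds its packets to obtain $\mu(e)$ and sends $P_{ij}\mu(e)$ to $\nxt(e,j)$. Packets that arrive in slot $H$ or later are discarded.

Let $\chi(e)$ be the smaller of the total positive and the total negative mass arriving at $e$. This is the mass \emph{cancelled} at $e$. Set $\mu(i,t)=\chi(i,t)=0$ if $(i,t)$ is not an event or if $t\ge H$.

\begin{lemma}\label{le2}
\begin{enumerate}[label=(\alph*)]
\item We have $\sum_e\chi(e)<0.1$. The walk from $e^\pm$ can be killed, with total probability less than $0.1$, so that it visits and survives each event $e$ before slot $H$ with probability $\mu^\pm(e)$.
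\item Let $t\le t'<H$ be activations of node $i$. For either sign, $\mu^\pm(i,t')=0$ implies
\[
\mu^\pm(i,t)\le\eta^{-(t'-t)}\sum\nolimits_{t<k\le t'}\chi(i,k).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The positive mass entering $e$ is $\mu^+(e)+\chi(e)$, and the positive mass leaving it is $\mu^+(e)$. Hence the discarded positive mass is $1-\sum_e\chi(e)$. It is at least the distance in \eqref{far}, because the discarded packets add up to the difference of the two laws. Now kill the walk at $e$ with probability $\chi(e)/(\mu^\pm(e)+\chi(e))$ and use induction on the slot.

(b) If $e'$ follows $e$ at the same node, then $\mu^\pm(e')\ge\eta\mu^\pm(e)-\chi(e')$. Apply this at most $t'-t$ times.
\end{proof}

\subsection{The cumulative flow}
The \emph{cumulative function} of a finitely supported sequence $a(t)$ equals $\sum_{t\le k}a(t)$ at each integer $k$ and is affine in between. Let $q_i(t)=\mu(i,t)/\pi_i$, and let $\phi_i$ be its cumulative function.

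Reordering packets of equal sign only reparametrizes $\phi_i$, while nearby packets of opposite signs must partly cancel. This yields the following representation, whose error does not grow with $H$.

\begin{lemma}\label{le3}
For each edge $(i,j)$ there is a nondecreasing map $\tau_{ij}:\mathbb R\to\mathbb R$ such that
\begin{equation}\label{flow}
\begin{aligned}
&t-B\le\tau_{ij}(t)\le t-1,\\
&\phi_j(t)=\sum\nolimits_iQ_{ji}\,\phi_i(\tau_{ij}(t))+\xi_j(t),
\end{aligned}
\end{equation}
where $\sum_j\pi_j\Var(\xi_j)\le5B^2\eta^{-B}$.
\end{lemma}
\begin{proof}
Fix $(i,j)$. Let $U_\pm$ be the cumulative functions of $q_i^\pm$. Let $R_\pm$ be the cumulative functions obtained when each $q_i^\pm(t)$ is moved to the slot of $\nxt((i,t),j)$. Put $U=U_++U_-$ and $R=R_++R_-$. Then $U(t-B)\le R(t)\le U(t-1)$. Therefore
\[
\tau_{ij}(t)=\min\{\tau\ge t-B:\ U(\tau)\ge R(t)\}
\]
is nondecreasing, lies in $[t-B,t-1]$, and satisfies $U\circ\tau_{ij}=R$. The error $\varepsilon_{ij}=R_+-R_--\phi_i\circ\tau_{ij}$ thus has the two forms
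\[
\varepsilon_{ij}=2(R_+-U_+\circ\tau_{ij})=2(U_-\circ\tau_{ij}-R_-).
\]
On $[k-1,k]$, each of the monotone functions $R_\pm$ and $U_\pm\circ\tau_{ij}$ increases by at most $\sum_{t=k-B}^{k-1}q_i^\pm(t)$. If $o_i(k)$ is the smaller of these two sums, then $\Var(\varepsilon_{ij})\le4\sum_ko_i(k)$.

Apply Lemma \ref{le2}(b) at the last activation of $i$ in $[k-B,k-1]$ that precedes $H$, where one of $\mu^\pm$ vanishes. If there is none, then $o_i(k)=0$. In both cases,
\[
\pi_io_i(k)\le B\eta^{-B}\sum\nolimits_{t=k-B}^{k-1}\chi(i,t).
\]
Hence $\sum_{i,j}\pi_iP_{ij}\Var(\varepsilon_{ij})\le0.4B^2\eta^{-B}$.

By the balance of packets at $j$, \eqref{flow} holds with $\xi_j$ equal to $\sum_iQ_{ji}\varepsilon_{ij}$ plus $1/\pi_j$ times the cumulative function of the supplied minus the discarded packets. These packets have total absolute mass at most $4$.
\end{proof}

\section{An Oscillation Inequality}\label{sec5}
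This section shows that solutions of \eqref{flow} cannot oscillate many times unless the error $\xi$ sustains them. Call a continuous function \emph{admissible} if it is affine between consecutive integers and constant on each of $(-\infty,-1]$ and $[H-1,\infty)$.

A \emph{marking} is a possibly empty sequence of real \emph{marks} $t_1\le\dots\le t_{2m}$. For an admissible $g$ and $c\ge0$, its \emph{score} is
\[
\sum\nolimits_{l=1}^{2m}(-1)^lg(t_l)-mc.
\]
Let $V_c(g)$ be the supremum of the scores. The intervals $[t_{2l-1},t_{2l}]$ are called \emph{rising}.

Equal consecutive marks can be deleted, and a mark can be moved to an integer or to a neighboring mark without lowering the score. So the supremum is attained by distinct integers in $[-1,H-1]$. Among such optimal markings, fix one with the largest $m$. Call it the \emph{$c$-marking} of $g$ and denote its $m$ by $m_c(g)$. As $V_c(g)$ is a maximum of finitely many affine functions of $c$, the step function $m_c(g)$ is nonincreasing and left-continuous, and
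\begin{equation}\label{integral}
V_0(g)-V_a(g)=\int_0^am_c(g)\,dc.
\end{equation}

Fix $c>0$. We use the following terms.
\begin{itemize}
\item A \emph{tooth} of $g$ is a triple $(t_{2l-1},t_{2l},t_{2l+1})$ of its $c$-marking. Its \emph{span} is $t_{2l+1}-t_{2l-1}$.
\item A \emph{wall} of $g$ is a mark of its $(c/4)$-marking.
\item A point $t$ is a \emph{crest} of $g$ if, for some $u>t$, we have $g(u)\le g(t)-3c/4$ and $g\le g(t)+c/4$ on $[t,u]$. A \emph{trough} of $g$ is a crest of $-g$.
\item In any marking, a mark $t_l$ with $l<2m$ is \emph{bad} if $l$ is even and $t_l$ is not a crest, or if $l$ is odd and $t_l$ is not a trough.
\end{itemize}

\begin{lemma}\label{le4}
\begin{enumerate}[label=(\alph*)]
\item A marking with score $S$ has at most $8(V_c(g)-S)/c$ bad marks.
\item If $t\le t'\le t''$ are a crest, a trough and a crest, or a trough, a crest and a trough, then $(t,t'')$ contains a wall.
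\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $t_l$ be bad. One possibility is that $(-1)^l(g(t_l)-g(t_{l+1}))<3c/4$, and then deleting $t_l$ and $t_{l+1}$ gains more than $c/4$. Otherwise, moving $t_l$ within $[t_l,t_{l+1}]$ gains more than $c/4$. These changes can be made simultaneously for all $l$ of one parity, and their gains add.

(b) Let $t\le t'$ be a crest and a trough, with witnesses $u$ and $u'$. Suppose that $g\ge g(t)-c/4$ on $[t,t']$. Then $u>t'$. If $u\le u'$, we get $g(u)\ge g(t')-c/4\ge g(t)-c/2$. If $u'<u$, we get $g(u')\ge g(t)+c/2$. Both contradict the choice of $u$.

By this and the symmetric statement, $g$ both falls and rises by more than $c/4$ within $[t,t'']$. In the $(c/4)$-marking, no rising interval contains such a fall and no complementary interval contains such a rise, since two more marks would raise the score. Hence a wall lies in $(t,t'')$.
\end{proof}

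The sensitivity peak enters only through the next lemma. It says that a transition which is very unlikely within $\ell$ steps remains unlikely within $\lambda\ell$ steps.

\begin{lemma}\label{le5}
Let $G(r)=\sum_u\langle g_u,Q^rv_u\rangle$ be a finite sum with $\sum_u\|g_u\|\|v_u\|\le1$. Suppose that $|G(r)|\le\delta$ for $0\le r\le\ell$, where $\ell\ge1$. For $\lambda\ge2$ and $\alpha=\lambda^{-CM}$, we have
\[
|G(r)|\le4M(\delta^\alpha+e^{-\alpha\ell}),\quad 0\le r\le\lambda\ell.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

For admissible $\phi_1,\dots,\phi_n$, put $m(c)=\sum_i\pi_im_c(\phi_i)$. Teeth and walls of $\phi_i$ are likewise counted with weight $\pi_i$.

\begin{theo}\label{th3}
There is an absolute constant $C_1\ge1$ for which the following holds with $s_*=(2B)^{C_1M}$. Let admissible functions $\phi_i$ satisfy \eqref{flow} with nondecreasing maps $\tau_{ij}$ and $\sum_j\pi_j\Var(\xi_j)\le D$. Let $c>0$ and $m=m(c)$. Suppose that
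\begin{enumerate}[label=(\alph*)]
\item $m\ge10$ and $m(c/4)\le2m$,
\item the teeth of span at most $s_*$ have total weight at most $m/10$.
\end{enumerate}
Then $cm^2\le e^{s_*}HD$.
\end{theo}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The idea is as follows. Averaging order-preserving copies of functions cannot increase $V_c$. If $D$ is small, stationarity then forces crests to be carried to crests, and troughs to troughs, along most paths of $Q$. By Lemma \ref{le5}, a typical node that they reach late is also reached early. Crests and troughs therefore alternate much more often than the number of walls permits.

\section{Mixing Under Arbitrary Schedules}\label{sec6}
\emph{Proof of Theorem \ref{th1}}: We begin with the lower bound. For each node $i$, start a walk at an event of $i$ in $[0,B)$. It reaches $W(5T)$ at a stopping time of at most $5T$ steps. By \eqref{submult}, the laws $\beta_i$ of the nodes reached are within distance $1/32$ of each other.

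Let $A_k=k^{-1}\sum_{r<k}P^r$. Shifting a window of $k$ steps by the stopping time shows that row $i$ of $A_k$ is within $5T/k$ of $\beta_iA_k$. For $k=150T$, any two rows are thus within $1/32+1/15<1/10$. Since $\pi$ is a mixture of the rows, $N\le150T$.

For the upper bound, put
\[
L=\lceil200B^3e^{s_*}\eta^{-s_*}\rceil,\qquad H=LBN.
\]
We show that \eqref{far} is impossible. The same argument applies after any shift of time, so $d(t,t+H)\le0.9$ for all $t$. Then \eqref{submult} gives $T\le7H\le\Gamma N$. Suppose that \eqref{far} holds, and use the notation of Section \ref{sec4}.

\textbf{Step 1: Both signs return to most nodes.}
Divide the slots in $[0,H)$ into $L$ blocks of length $BN$. For one block, let $p_{i,\pm}$ be the sum of $\mu^\pm(i,t)$ over its slots. Every walk has at least $N$ events in the block. The average law of the nodes of the first $N$ of them is within $1/10$ of $\pi$. The killing in Lemma \ref{le2}(a) removes fewer than $0.1N$ of these visits in expectation. Hence $\sum_i(N\pi_i-p_{i,\pm})^+\le0.2N$ for each sign, and
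\begin{equation}\label{both}
\sum\nolimits_i\min\{N\pi_i,\,p_{i,+},\,p_{i,-}\}\ge0.6N.
\end{equation}

\textbf{Step 2: Choice of the threshold.}
Take the $2N$-marking of $\phi_i$. The difference $V_0(\phi_i)-V_{2N}(\phi_i)$ is the sum of three terms: $N$ times the number of marks, the negative variation inside the rising intervals, and the positive variation outside them.

A block of slots $[a,a+BN)$ corresponds to the interval $[a-1,a+BN-1]$. If a mark lies in its interior, the block contributes at least $N$. Otherwise it contributes at least $\min\{p_{i,+},p_{i,-}\}/\pi_i$. By \eqref{integral} and \eqref{both},
\[
\int_0^{2N}m(c)\,dc\ge0.6NL.
\]
Let $c$ maximize $c\,m(c)^2$ on $(0,2N]$, and put $m=m(c)$. Then $m(c/4)\le2m$, and the integral is at most $2\sqrt{2Ncm^2}$. Using also $c\le2N$ and $m\le H$, we obtain
\begin{equation}\label{many}
cm^2\ge0.045NL^2,\quad m\ge0.15L,\quad cm\ge0.045L/B.
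\end{equation}
In particular, condition (a) of Theorem \ref{th3} holds.

\textbf{Step 3: Few teeth are short.}
Let $(t_1,t_2,t_3)$ be a tooth of $\phi_i$ with span at most $s_*$. By optimality, $\phi_i$ rises by at least $c$ from $t_1$ to $t_2$ and falls by at least $c$ from $t_2$ to $t_3$. So $q_i\ge c/s_*$ at some activation in $(t_1,t_2]$, and $q_i<0$ at some activation in $(t_2,t_3]$. By Lemma \ref{le2}(b), node $i$ cancels a mass of at least $\pi_i\eta^{s_*}c/s_*$ during $(t_1,t_3]$.

These intervals are disjoint for different teeth. By Lemma \ref{le2}(a), the short teeth have total weight at most $0.1s_*\eta^{-s_*}/c$. This is at most $m/10$ by \eqref{many} and the choice of $L$, which verifies condition (b).

\textbf{Step 4: Conclusion.}
Theorem \ref{th3}, Lemma \ref{le3} and \eqref{many} give
\[
0.045NL^2\le e^{s_*}\cdot LBN\cdot5B^2\eta^{-B}.
\]
Thus $L\le112B^3e^{s_*}\eta^{-B}$. Since $s_*\ge B$, this contradicts the choice of $L$.\qed

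\section{A Matching Example}\label{sec7}
We take a directed ring and let the speed of travel fluctuate slightly on each of $J$ time scales. The fluctuations reduce the peak to $O(J)$, although the ring has exponential length. They remain bounded, so a schedule can override them.

\emph{Proof of Theorem \ref{th2}}: Let $J$ be large and even, and let $L=2^{J/2}$. The nodes are the pairs $(x,\sigma)\in\mathbb Z_L\times\{1,2\}^J$. One step of $P$ does the following, independently for $j=1,\dots,J$. It adds $1$ to $x$ with probability $\sigma_j/(4J)$, and then resamples $\sigma_j$ uniformly with probability $2^{-j}$. The matrix $P$ is irreducible and doubly stochastic. Its diagonal entries are at least
\[
(1-1/(2J))^J\prod\nolimits_j(1-2^{-j-1})\ge1/4.
\]

\subsection{The peak is $O(J)$}
The Fourier transform in $x$ splits $P$ into blocks $P_\omega=\bigotimes_j(ES_j)$ with $\omega\in(2\pi/L)\mathbb Z\cap(-\pi,\pi]$. Here
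\[
E=\diag(1-a,1-2a),\quad S_j=I-2^{-j}(I-\Pi),
\]
where $a=(1-e^{\ii\omega})/(4J)$ and $\Pi$ is the $2\times2$ averaging matrix. All factors are contractions.

For $\omega\ne0$ we have $|a|\ge|\omega|/(2\pi J)\ge2^{-J}$, so some $j$ satisfies $2^{-j}/|a|\in[1,2]$. For this $j$, $ES_j=I-|a|X+O(|a|^2)$ with
\[
X=\frac a{|a|}\diag(1,2)+\frac{2^{-j}}{|a|}(I-\Pi).
\]
Since $\re a\ge0$, the norm of a solution of $\dot v=-Xv$ is nonincreasing. It stays constant only if the two entries of $v$ stay equal, which forces $v=0$. By compactness, $\|e^{-X}\|\le1-c_0$. As $(ES_j)^{\lfloor1/|a|\rfloor}=e^{-X}+O(|a|)$, we obtain for large $J$
\begin{equation}\label{decay}
\|P_\omega^k\|\le Ce^{-c_0k|\omega|/J}.
\end{equation}

Let $|z|>1$. If $|z-1|<2|\omega|$, summing \eqref{decay} gives $\|(z-1)(zI-P_\omega)^{-1}\|\le CJ$. Suppose instead that $|z-1|\ge2|\omega|$. The matrix $P_0$ is symmetric with spectrum in $[0,1]$, so $\|(zI-P_0)^{-1}\|\le2/|z-1|$. Moreover, $\|P_\omega-P_0\|\le2J|a|\le|\omega|/2$. A Neumann series now gives $\|(z-1)(zI-P_\omega)^{-1}\|\le4$. Hence $M\le CJ$.

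The spectral gap of $P_0$ is $2^{-J}$. Together with \eqref{decay} and Theorem \ref{th1}, this gives $N\le150T_{\rm syn}\le CJ2^J$.

\subsection{A slow schedule}
Activate every node in every slot. The \emph{phase} of the event $((x,\sigma),t)$ is $\psi=x-t/8$. Let $\hat\psi\in[-L/4,L/4)$ be its residue modulo $L/2$. Messages to other nodes take one slot if $\hat\psi<0$, and $21$ slots otherwise. Self-loops take one slot.

Along a walk, lift $\psi$ to the real line. The mean advance of $x$ in one step lies in $[1/4,1/2]$, and the node changes with probability at least $1-e^{-1/4}>1/5$. The mean increment of $\psi$ is therefore at least $1/8$ when $\hat\psi<0$, and at most $1/2-5/8=-1/8$ when $\hat\psi\ge0$. The increment $\zeta$ has exponential moments that are bounded uniformly in $J$.

Let $\Psi_k=e^{\theta|\hat\psi_k|}$, where $\theta>0$ is a small absolute constant. Then
\[
\Psi_{k+1}\le e^{\theta(\hat\psi_k+\zeta)}+e^{-\theta(\hat\psi_k+\zeta)}.
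\]
Given the current event, one of these terms has mean at most $(1-c_0)\Psi_k$ and the other has mean at most $C$. Hence $\bE\Psi_k\le C$ for all $k$ if the walk starts in slot $0$ at $x=0$ or at $x=L/2$.

By a union bound, with probability at least $1-CHe^{-c_0L}$, the first $H$ steps all have $|\hat\psi|<L/8$ and $|\zeta|<L/4$. In that case $\psi$ stays within $L/8$ of its initial value. A walk reaches $W(H)$ within $H$ steps, and the two ranges of phases are disjoint modulo $L$. Thus $d(0,H)\ge1-CHe^{-c_0L}$, which gives
\[
T\ge c_0\exp(c_02^{J/2}).
\]
Taking $J$ to be a small constant multiple of $M_0$ completes the proof.\qed

\section{Conclusions}\label{sec8}
Bounded asynchrony changes the mixing time of a digraph by a factor that is controlled by its sensitivity peak, and the worst-case factor is doubly exponential in that peak. We have not optimized the dependence on $B$. We also do not know whether a single exponential suffices under the stronger hypotheses of Lemma \ref{le1}.

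\appendices
\section{Proof of Lemma \ref{le5}}\label{appA}
\textbf{Step 1: High-order differences are small.}
Let $0<|\omega|\le\pi$. By \eqref{peak} and a Neumann series, $\|(zI-Q)^{-1}\|\le\pi M/|\omega|$ whenever $|z-e^{\ii\omega}|\le|\omega|/(4M)$. So the contour $z=e^{\ii\omega}(1-|\omega|/(4M))$ encloses every eigenvalue other than the simple eigenvalue $1$. For $k,r\ge1$, the factor $(z-1)^k$ removes the pole at $1$, and
\[
Q^r(Q-I)^k=\frac1{2\pi\ii}\oint z^r(z-1)^k(zI-Q)^{-1}dz.
\]
On the contour, $|z|\le e^{-|\omega|/(4M)}$, $|z-1|\le2|\omega|$ and $|dz|\le2\,d\omega$. Therefore
\begin{equation}\label{diffs}
\|Q^r(Q-I)^k\|\le2M(8Mk/r)^k.
\end{equation}
Since $Q$ is a contraction, replacing $Q-I$ by $Q^h-I$ multiplies this bound by at most $h^k$.

\textbf{Step 2: Extrapolation.}
Let $\bar G(\rho)=\max_{0\le r\le\rho}|G(r)|$. Take an integer $k$ with $1\le k\le r/(128M)$, and put $h=\lfloor r/(128Mk)\rfloor$. Then $r/(256M)\le kh\le r/(128M)$.

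Let $a_j=G(r-2kh+jh)$, and let $\partial$ denote the forward difference. Newton's formula gives
\[
|a_{2k}|\le\sum_{i<k}\binom{2k}i|\partial^ia_0|+\binom{2k}k\max_{0\le j\le k}|\partial^ka_j|.
\]
We have $|\partial^ia_0|\le2^i\bar G(r-kh)$. As $r-2kh\ge r/2$, \eqref{diffs} gives $|\partial^ka_j|\le2M8^{-k}$. Hence
\begin{equation}\label{extra}
|G(r)|\le9^k\,\bar G\big(r-r/(256M)\big)+2M2^{-k}.
\end{equation}

\textbf{Step 3: Iteration.}
Suppose that $\bar G(\rho)\le2M2^{-b}$, where $\rho\ge\ell$ and $20\le b\le\ell/(128M)$. Using \eqref{extra} with $k=\lfloor b/5\rfloor$, we get
\[
\bar G\big(\rho+\rho/(256M)\big)\le6M2^{-b/5}\le2M2^{-b/10}.
\]
Start from $\rho=\ell$ and $b_0=\min\{\log_2(1/\delta),\ell/(128M)\}$, and put $\nu=\lceil512M\ln\lambda\rceil$. We claim that
\[
\bar G(\lambda\ell)\le4M2^{-b_010^{-\nu}}.
\]
If $b_010^{-\nu}\ge2$, this follows from $\nu$ iterations. Otherwise it follows from $|G|\le1$. The lemma holds because $10^{-\nu}\ln2/(128M)\ge\lambda^{-CM}$.\qed

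\section{Proof of Theorem \ref{th3}}\label{appB}
Suppose that $cm^2>e^{s_*}HD$. We sort the teeth by scale in Step 1 and transport them along the chain in Step 2. Step 3 shows that they spread over whole intervals, and Step 4 shows that there are too few walls for this. Put $K=2^{10}$. By condition (a), the walls have total weight $2m(c/4)\le4m$.

\textbf{Step 1: Sorting the teeth.}
The teeth have total weight at least $m-1\ge0.9m$. At each node their spans add up to at most $H$, so those with span greater than $s_0=10H/m$ have weight at most $m/10$. By condition (b), the teeth with span in $(s_*,s_0]$ have weight at least $0.7m$.

Give each such tooth a label $(s,u)$. Here $s$ is the power of two for which the span lies in $(s/2,s]$, and $u$ is the integer for which the last mark lies in $[us,(u+1)s)$. All three marks then lie in $[(u-1)s,(u+1)s)$. At most two teeth of a node share a label, and we keep one of them. Let $A_{s,u}$ be the set of nodes that have a tooth with label $(s,u)$. Then
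\begin{equation}\label{teeth}
0.35m\le\sum\nolimits_{s,u}\pi(A_{s,u})\le m,
\end{equation}
where $s$ ranges over the powers of two in $(s_*,2s_0)$.

\textbf{Step 2: Transported marks are rarely bad.}
Let $Y_0,Y_1,\dots$ be a stationary chain with matrix $Q$. Start from the $c$-marking of $\phi_{Y_0}$. When the chain moves from $j$ to $i$, apply $\tau_{ij}$ to every mark. The order is preserved, and each mark moves to the left by between $1$ and $B$.

Let $S_r$ be the score for $\phi_{Y_r}$ of the marking after $r$ steps. An alternating sum of $\xi_j$ over a marking is at most $\Var(\xi_j)$. So \eqref{flow} gives $\bE S_{r+1}\ge\bE S_r-D$. By stationarity, $\bE V_c(\phi_{Y_r})=\bE S_0$. It follows from Lemma \ref{le4}(a) that, for $r\le4s$,
\begin{equation}\label{bad}
\bE[\text{number of bad marks at step }r]\le m\delta_s,
\end{equation}
where
\[
\delta_s=\frac{32sD}{cm}\le640e^{-s_*}\frac s{2s_0}.
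\]

\textbf{Step 3: Crests and troughs spread.}
Fix $s$. Divide $I_u=[(u-2)s,(u-1)s)$ into $K$ equal half-open \emph{cells}. Call a node $z$ \emph{full} for $(s,u)$ if each cell contains both a crest and a trough of $\phi_z$. We shall bound
\[
F_s=\sum\nolimits_u\bP\big(Y_0\in A_{s,u},\ Y_{4s}\text{ is not full for }(s,u)\big).
\]

After $4s$ steps, the tooth with label $(s,u)$ lies in $\hat I_u=[(u-1-4B)s,(u+1)s)$. A mark belongs to at most two teeth, so the teeth that have a bad mark at this step contribute at most $2m\delta_s$ to $F_s$. For every other tooth, Lemma \ref{le4}(b) shows that $\phi_{Y_{4s}}$ has a wall in $\hat I_u$.

Fix $k\in\{1,\dots,K\}$. Let $Z_u$ be the set of nodes that have a wall in $\hat I_u$ but no crest in the $k$-th cell of $I_u$. We follow the middle mark of the tooth. Troughs are treated in the same way, using its first mark. Each wall lies in at most $6B$ of the intervals $\hat I_u$, so
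\begin{equation}\label{zu}
\sum\nolimits_u\pi(Z_u)\le24Bm.
\end{equation}

Put $\ell=\lfloor s/(2BK)\rfloor$, which is at least $s/(4BK)$ when $C_1$ is large. On the event $Y_0\in A_{s,u}$, take the first step at which the mark is to the left of the right end of the cell. Round it up to a multiple $\sigma_u$ of $\ell$. This is a stopping time. Since $2\ell B\le s/K$, the mark lies in the cell at all steps from $\sigma_u$ to $\sigma_u+\ell$. By then it has moved less than $3s$, so $\sigma_u+\ell\le3s$. In particular, $\sigma_u$ has at most $12BK$ possible values.

Fix one such value $r_0$, and define
\[
g_u(x)=\bP(Y_0\in A_{s,u},\ \sigma_u=r_0,\ Y_{r_0}=x)/\pi_x.
\]
By stationarity $0\le g_u\le1$, so $\|g_u\|^2\le\pi(A_{s,u})$. By \eqref{teeth}, \eqref{zu} and the Cauchy--Schwarz inequality, $\sum_u\|g_u\|\|\bone_{Z_u}\|\le5Bm$. The Markov property gives
\begin{align*}
G(r)&:=\sum\nolimits_u\langle g_u,Q^r\bone_{Z_u}\rangle\\
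&=\sum\nolimits_u\bP(Y_0\in A_{s,u},\ \sigma_u=r_0,\ Y_{r_0+r}\in Z_u).
\end{align*}
For $r\le\ell$, each event in this sum places the followed mark in a cell without crests, so that mark is bad. Different values of $u$ refer to different marks. Hence $G(r)\le m\delta_s$ by \eqref{bad}.

Apply Lemma \ref{le5} to $G/(5Bm)$ with $\lambda=16BK$. It yields
\[
G(4s-r_0)\le20BMm(\delta_s^\alpha+e^{-\alpha\ell}),\quad1/\alpha\le(2B)^{CM}.
\]
We sum over $r_0$, over $k$, and over crests and troughs. Since $\delta_s\le1$ for large $C_1$, this gives
\[
F_s\le CB^2Mm\big(\delta_s^\alpha+e^{-\alpha s/(4BK)}\big).
\]
Now sum over the powers of two in $(s_*,2s_0)$. If $C_1$ is a sufficiently large absolute constant, then
\begin{equation}\label{notfull}
\sum_sF_s\le\frac{CB^2M}\alpha\,e^{-\alpha s_*/(4BK)}\,m\le0.1m.
\end{equation}

\textbf{Step 4: Counting the walls.}
The law of $Y_{4s}$ is $\pi$. Therefore \eqref{teeth} and \eqref{notfull} imply
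\begin{equation}\label{full}
\sum\nolimits_{s,u}\pi\{z:\ z\text{ is full for }(s,u)\}\ge0.25m.
\end{equation}
If $z$ is full, Lemma \ref{le4}(b) places a wall of $\phi_z$ in every three consecutive cells. So at least $341$ of the cells contain a wall.

Fix $z$ and a residue of $\log_2s$ modulo $10$. The dyadic intervals with these lengths form a $K$-ary forest whose children are the cells. The walls of $\phi_z$ are the leaves of the subforest of intervals that contain them. In a forest with $w$ leaves, at most $w/340$ vertices have $341$ or more children. Summing over the ten residues and over $z$, the left side of \eqref{full} is at most $10\cdot4m/340<0.12m$. This is a contradiction.\qed

\end{document}
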